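\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[total={6in,9.5in}]{geometry}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\fru}{\mathfrak{u}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\ic}{\mathrm{i}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\nF}[1]{\lVert #1\rVert_F}
\newcommand{\nS}[1]{\lVert #1\rVert_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle_F}
\newcommand{\ipN}[2]{\langle #1,#2\rangle_{F,N}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\hK}{\widehat{K}}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A short proof of the error estimate for the low-rank\\ Zeitlin model on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
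\maketitle

\begin{abstract}
We consider Zeitlin's $N\times N$ matrix model of the Euler equations on the sphere and its low-rank approximation, obtained by keeping $r$ dominant eigenvalues of the initial vorticity matrix. Pagliantini bounded the Frobenius distance between the approximate solution, with exact time integration, and the best rank-$r$ approximation of the full solution. We derive this bound from one identity, written in the unitary frame that moves with the full solution. The proof needs neither a Lipschitz estimate for the vector field nor the derivative of the truncated singular value decomposition. It recovers the original bound for every Lipschitz constant on the co-adjoint orbit of the truncated datum, and it lowers the explicit exponential rate by a factor $2\sqrt N$. The rate still grows with $N$. The same argument applies when the stream matrix is also truncated.
\end{abstract}

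\section{Introduction}

An ideal incompressible fluid on the unit sphere is described by a vorticity $\omega$ and a stream function $\psi$ that satisfy
\[
\partial_t\omega+\{\psi,\omega\}=0,\qquad \Delta\psi=\omega .
\]
Since the work of Arnold \cite{Arnold}, these equations have been understood as a Lie--Poisson system. Zeitlin \cite{Z91,Z04} found a discretization with the same structure, in which functions become skew-Hermitian $N\times N$ matrices and the Poisson bracket becomes the commutator divided by $\hbar_N=2/\sqrt{N^2-1}$. Its convergence was studied by Gallagher \cite{Gallagher} on the torus and by Modin and Viviani \cite{MV} on the sphere.

To reduce the cost of simulations, Pagliantini \cite{Pag} replaced the initial vorticity matrix $W_0$ by a best rank-$r$ approximation $Y_0=\Pi_r(W_0)$. The resulting solution $Y(t)$ evolves by an isospectral Lie--Poisson flow, so the errors in the Hamiltonian and in the Casimir functions are constant in time. The main estimate \cite[Proposition 3.1]{Pag} compares $Y(t)$ with the best rank-$r$ approximation of the full solution $W(t)$:
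\begin{equation}\label{eq:known}
\nF{Y(t)-\Pi_r(W(t))}\le \frac{\nF{Y_0}}{\hbar_N K}\,(e^{Kt}-1)\,\varepsilon,
\qquad \varepsilon:=\nF{W_0-Y_0}.
\end{equation}
Here $K$ is a Lipschitz constant of the vector field on the co-adjoint orbit of $Y_0$. The proof in \cite{Pag}, the only one we know, has three stages. First, the vector field is vectorized, and a bound on its Jacobian gives $K=2\hbar_N^{-1}\sqrt N\rho(W_0)$, with $\rho$ the spectral radius. Second, under a gap assumption on the singular values, an evolution equation for $\Pi_r(W(t))$ is stated; such equations are derived for general flows in \cite{FL}. Third, Gronwall's inequality is applied.

In this work we replace the first two stages by one application of the product rule. Write $W=RW_0R^*$, where $R(t)$ is the unitary matrix generated by the stream matrix $P(W)$. Seen from the frame $R$, both $W$ and $\Pi_r(W)$ are at rest, and $Y$ moves only because the two stream matrices differ:
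\[
d_t(R^*YR)=\hbar_N^{-1}R^*\,[Y,P(Y-W)]\,R .
\]
The right-hand side has norm at most $\kappa\nF{Y-W}$, where $\kappa=\hbar_N^{-1}\rho(W_0)$. Hence the error $\eta=\nF{Y-\Pi_r(W)}=\nF{R^*YR-Y_0}$ satisfies $\eta(t)\le\kappa\int_0^t(\eta+\varepsilon)\,ds$, and
\[
\eta(t)\le(e^{\kappa t}-1)\,\varepsilon .
\]
This already implies \eqref{eq:known} for all $K\ge\kappa$, including the value found in \cite{Pag}. Pairing the same identity with the error gives \eqref{eq:known} for every Lipschitz constant, and $\nF{Y_0}$ can be replaced by $\rho(W_0)$.

The tools are classical. The comparison with $\Pi_r(W)$ and the final Gronwall step are those of \cite{Pag}, where $R$ also appears as the solution of the reconstruction equation. Conjugation by $R$ is the interaction picture of quantum mechanics, familiar from Hartree-type equations; see, e.g., \cite{BGGM}. That transport does not contribute to the growth of the error is the basis of energy estimates for the Euler equations \cite[Chapter 3]{MB}. Using only the component of a vector field along the error is the one-sided Lipschitz technique, which Koch and Lubich \cite{KL} applied to low-rank dynamics. Our contribution is to use these ideas to shorten the proof of \eqref{eq:known} and to improve its constants. We do not revisit the time integrators of \cite{Pag} or their cost.

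The rest of the paper proceeds as follows. Section~\ref{sec:back} describes the model and the moving frame. Section~\ref{sec:low} contains the proof of the error estimate. Section~\ref{sec:stream} treats the truncated stream matrix, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

\subsection{The Zeitlin model}

Let $N\ge2$. We equip the space $\fru(N)$ of skew-Hermitian matrices with the real inner product $\ip{A}{B}=\Tr(A^*B)$. We write $\nS{\cdot}$ for the spectral norm and set $[A,B]_N:=\hbar_N^{-1}(AB-BA)$. By cyclicity of the trace, for $A,B,C\in\fru(N)$,
\begin{equation}\label{eq:cyc}
\ip{A}{[B,C]_N}=\ip{C}{[A,B]_N},\qquad\text{and so}\qquad \ip{A}{[A,B]_N}=0 .
\end{equation}

The discrete Laplacian $\Delta_N$ of Hoppe and Yau \cite{HY} (see also \cite[Section 3.1]{MV}) maps $\fru(N)$ into itself. It has a Frobenius-orthogonal basis of complex eigenmatrices $T_{\ell,m}$, $0\le\ell\le N-1$, $|m|\le\ell$, with eigenvalues $-\ell(\ell+1)$. The matrix $T_{0,0}$ is a multiple of $I$, and $T_{\ell,m}$ is supported on the diagonal of index $-m$. The stream matrix $P(A)$ is obtained by applying $\Delta_N^{-1}$ to the traceless part of $A$. Thus $P:\fru(N)\to\su(N)$ is linear and self-adjoint, and $\nF{P(A)}\le\frac12\nF{A}$. Since $AB$ and $BA$ have Frobenius norm at most $\nS{A}\nF{B}$, we get
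\begin{equation}\label{eq:comm}
\nF{[A,B]_N}\le 2\hbar_N^{-1}\nS{A}\nF{B},\qquad
\nF{[A,P(B)]_N}\le \hbar_N^{-1}\nS{A}\nF{B}.
\end{equation}

The Zeitlin model on $\fru(N)$ is
\begin{equation}\label{eq:Z}
\dot W=X_H(W):=[W,P(W)]_N .
\end{equation}
By \eqref{eq:cyc}, $\nF{W}$ is conserved, so solutions exist for all times. With $\ipN{\cdot}{\cdot}:=\frac{4\pi}{N}\ip{\cdot}{\cdot}$, the Hamiltonian is $H(A)=-\frac12\ipN{A}{P(A)}$, and its gradient is $-P(A)$. For smooth $F$, \eqref{eq:cyc} gives $d_tF(W)=\ipN{W}{[\nabla F,\nabla H]_N}$. This is the Lie--Poisson form of \eqref{eq:Z}, and the choice $F=H$ shows that $H$ is conserved.

\subsection{The moving frame}

\begin{lemma}\label{lem:frame}
Let $W$ solve \eqref{eq:Z} with $W(0)=W_0\in\fru(N)$, and let $R$ solve the linear equation $\dot R=-\hbar_N^{-1}P(W)R$ with $R(0)=I$. Then every differentiable matrix curve $A(t)$ satisfies
\begin{equation}\label{eq:frame}
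d_t(R^*AR)=R^*\big(\dot A-[A,P(W)]_N\big)R .
\end{equation}
Moreover, $R$ is unitary and $W=RW_0R^*$.
\end{lemma}

\begin{proof}
Since $\dot R^*=\hbar_N^{-1}R^*P(W)$, identity \eqref{eq:frame} is the product rule. Its right-hand side vanishes for $A=I$ and for $A=W$. Hence $R^*R=I$ and $R^*WR=W_0$.
\end{proof}

In particular, every solution stays on the co-adjoint orbit $\Ocal(W_0):=\{QW_0Q^*:Q\in\mathrm U(N)\}$ of its initial value.

\section{Low-rank approximation of the Zeitlin model}\label{sec:low}

Fix $1\le r\le N$ and a nonzero $W_0\in\su(N)$; the case $W_0=0$ is trivial. Write $W_0=\sum_{j}\lambda_ju_ju_j^*$, with orthonormal $u_j$ and singular values $\sigma_j=|\lambda_j|$ in non-increasing order. Set
\[
Y_0:=\sum_{j\le r}\lambda_ju_ju_j^*,\qquad
\varepsilon:=\nF{W_0-Y_0}=\Big(\sum_{j>r}\sigma_j^2\Big)^{1/2},\qquad
\kappa:=\frac{\rho(W_0)}{\hbar_N}=\frac{\nS{Y_0}}{\hbar_N}.
\]
Let $W$ and $Y$ solve \eqref{eq:Z} with initial values $W_0$ and $Y_0$, and let $R$ be the frame of $W$.

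The flow of $Y$ is \eqref{eq:Z} itself, so it is Lie--Poisson, and $Y(t)\in\Ocal(Y_0)$ has rank at most $r$. For the Hamiltonian and the Casimir functions $C_k(A)=\frac{4\pi}{N}\Tr(A^k)$, $k\ge1$, it follows that
\[
H(W(t))-H(Y(t))=H(W_0)-H(Y_0),\qquad
C_k(W(t))-C_k(Y(t))=\frac{4\pi}{N}\sum_{j>r}\lambda_j^k .
\]

By Lemma~\ref{lem:frame}, the eigenpairs of $W(t)$ are $(\lambda_j,R(t)u_j)$. Keeping the first $r$ of them gives
\begin{equation}\label{eq:best}
\Pi_r(W(t)):=R(t)Y_0R^*(t),\qquad \nF{W(t)-\Pi_r(W(t))}=\varepsilon .
\end{equation}
By the Eckart--Young theorem \cite{EY}, a truncated singular value decomposition is a best approximation of rank at most $r$ in the Frobenius norm, and it is the only one if $\sigma_r>\sigma_{r+1}$. So \eqref{eq:best} is the matrix considered in \cite{Pag}, where this gap is assumed. Without a gap, \eqref{eq:best} selects the best approximation that is transported from $Y_0$.

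\subsection{A priori error estimates}

\begin{proposition}\label{prop:main}
With $\Pi_r(W(t))$ as in \eqref{eq:best}, for all $t\ge0$,
\begin{equation}\label{eq:explicit}
\nF{Y(t)-\Pi_r(W(t))}\le(e^{\kappa t}-1)\,\varepsilon .
\end{equation}
If $K>0$ is any Lipschitz constant of $X_H$ on $\Ocal(Y_0)$ in the Frobenius norm, then also
\begin{equation}\label{eq:general}
\nF{Y(t)-\Pi_r(W(t))}\le\frac{\kappa}{K}\,(e^{Kt}-1)\,\varepsilon .
\end{equation}
Since $\kappa\le\hbar_N^{-1}\nF{Y_0}$, estimate \eqref{eq:known} follows.
\end{proposition}

\begin{proof}
Let $V=\Pi_r(W)$, $E=Y-V$ and $\eta=\nF{E}$. Since $R^*VR=Y_0$ is constant, \eqref{eq:frame} with $A=Y$ gives
\begin{equation}\label{eq:key}
d_t(R^*ER)=R^*[Y,P(Y-W)]_NR .
\end{equation}
Taking the inner product with $R^*ER$ and writing $Y-W=E+(V-W)$, we obtain
\[
\tfrac12 d_t\eta^2=\ip{E}{[Y,P(E)]_N}+\ip{E}{[Y,P(V-W)]_N}.
\]
By \eqref{eq:comm}, \eqref{eq:best} and $\nS{Y}=\nS{Y_0}$, the two terms are at most $\kappa\eta^2$ and $\kappa\varepsilon\eta$. The first is also at most $K\eta^2$. Indeed, $Y,V\in\Ocal(Y_0)$,
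\begin{equation}\label{eq:diff}
X_H(Y)-X_H(V)=[Y,P(E)]_N+[E,P(V)]_N,
\end{equation}
and the last commutator is orthogonal to $E$ by \eqref{eq:cyc}.

Thus $\dot\eta\le\mu\eta+\kappa\varepsilon$ wherever $\eta>0$, both for $\mu=\kappa$ and for $\mu=K$. As $\eta(0)=0$, we may integrate from the last zero of $\eta$ in $[0,t]$. This gives $\eta(t)\le\kappa\varepsilon\,(e^{\mu t}-1)/\mu$.
\end{proof}

By the triangle inequality, \eqref{eq:explicit} also yields $\nF{Y(t)-W(t)}\le e^{\kappa t}\varepsilon$. The following remarks are not needed for the proof.

\begin{remark}
The explicit bound in \cite{Pag} is $\frac12(e^{2\sqrt N\kappa t}-1)\varepsilon$. It follows from \eqref{eq:explicit}, because $e^{\kappa t}-1\le(e^{2\sqrt N\kappa t}-1)/(2\sqrt N)$ by convexity. The Lipschitz estimate \cite[Lemma 3.1]{Pag} is recovered as well. Identity \eqref{eq:diff} holds for any $Y,V\in\fru(N)$ with $E=Y-V$. If both have spectral norm at most $\rho(W_0)$, then \eqref{eq:comm} bounds its right-hand side by $(1+\sqrt N)\kappa\nF{E}\le2\sqrt N\kappa\nF{E}$.
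\end{remark}

\begin{remark}\label{rem:sharp}
For general data, $\kappa$ cannot be replaced in \eqref{eq:explicit} by $c\kappa$ with $c<1/4$. Let $N=4k$, $r=2k$ and $0<\tau<1$, and let $J$ be the matrix of order $2k$ with ones on the antidiagonal and zeros elsewhere. Take $W_0=Y_0+D$ with
\[
Y_0=\ic\diag(0_k,J,0_k),\qquad D=\ic\tau\diag(I_k,0_{2k},-I_k),
\]
so that $\rho(W_0)=1$ and $\varepsilon^2=2k\tau^2$. On diagonal matrices, $\Delta_N\diag(p_j)=\diag(q_j-q_{j-1})$, where $q_j=j(N-j)(p_{j+1}-p_j)$ and $q_0=q_N=0$; see \cite{CVM}. For $P(D)=\ic\diag(p_j)$ and $k\le j\le3k$, this gives $q_j=k\tau$, hence $p_{j+1}-p_j\ge\tau/(4k)$. Therefore
\[
\nF{[Y_0,P(D)]}^2=\sum_{j=k+1}^{3k}(p_{N+1-j}-p_j)^2
\ge\frac{\tau^2}{16k^2}\cdot\frac{2k(4k^2-1)}{3}\ge\frac{\varepsilon^2}{16}.
\]
By \eqref{eq:key}, the error is at least $\kappa\varepsilon t/4+O(t^2)$ as $t\to0$.
\end{remark}

\section{Truncation of the stream matrix}\label{sec:stream}

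Let $0<\hN\le N-1$, and let $\mathcal T$ erase the diagonals of index $|j|>\hN$. A cheaper model, considered in \cite[Section 5]{Pag}, is
\begin{equation}\label{eq:Zhat}
\dot Z=X_{\widehat H}(Z):=[Z,\hP(Z)]_N,\qquad \hP:=P\circ\mathcal T,\qquad Z(0)=Y_0 .
\end{equation}
The map $\mathcal T$ preserves $\fru(N)$ and either fixes or annihilates each $T_{\ell,m}$. So $\hP$ is self-adjoint with norm at most $\frac12$, and the arguments of Section~\ref{sec:back} apply with $\hP$ in place of $P$. In particular, \eqref{eq:Zhat} is Lie--Poisson with Hamiltonian $\widehat H(A)=-\frac12\ipN{A}{\hP(A)}$, and $Z(t)\in\Ocal(Y_0)$.

\begin{proposition}\label{prop:stream}
Let $\mu=\kappa$, or let $\mu>0$ be any Lipschitz constant of $X_{\widehat H}$ on $\Ocal(Y_0)$ in the Frobenius norm. Then, for all $t\ge0$,
\begin{equation}\label{eq:stream}
\nF{Z(t)-\Pi_r(W(t))}\le\frac{\kappa}{\mu}(e^{\mu t}-1)\,\varepsilon
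+2\kappa\int_0^te^{\mu(t-s)}\nF{(P-\hP)(W(s))}\,ds .
\end{equation}
\end{proposition}

\begin{proof}
Let $V=\Pi_r(W)$, $E=Z-V$ and $\eta=\nF{E}$. Identity \eqref{eq:frame} with $A=Z$ gives
\[
d_t(R^*ER)=R^*\big[Z,\;\hP(E)+\hP(V-W)-(P-\hP)(W)\big]_NR .
\]
Take the inner product with $R^*ER$. The first two terms are bounded by $\mu\eta^2$ and $\kappa\varepsilon\eta$, as in the proof of Proposition~\ref{prop:main}. By \eqref{eq:comm}, the third is at most $2\kappa\nF{(P-\hP)(W)}\,\eta$. Divide by $\eta$ where it is positive and integrate as before.
\end{proof}

\begin{remark}
For a Lipschitz constant $\mu=\hK$, the first term of \eqref{eq:stream} is no larger than its counterpart $\big(1+\nF{W_0}/(\hbar_N\hK)\big)(e^{\hK t}-1)\varepsilon$ in \cite[Proposition 5.1]{Pag}. The integral there has coefficient $\nF{W_0}$ instead of $2\kappa$. That coefficient omits the scaling $\hbar_N^{-1}$ of the bracket, and the bound can fail as printed. Take $N=3$, $\hN=1$, $r=2$ and $W_0=D+B$, with $D=\diag(\ic,0,-\ic)$ and $B=e_1e_3^\top-e_3e_1^\top$. Then $\varepsilon=0$, $\hbar_3^{-1}=\sqrt2$ and $\nF{W_0}=2$. Since $B$ lies in the span of $T_{2,\pm2}$, we have $(P-\hP)(W_0)=-B/6$. The error is $\frac16\nF{[D,B]_N}\,t+O(t^2)=\frac23t+O(t^2)$, whereas the printed bound is $\frac{\sqrt2}{3}t+O(t^2)$. Proposition~\ref{prop:stream} is thus a corrected form of that estimate.
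\end{remark}

\section{Concluding remarks}\label{sec:concl}

The isospectrality of the Zeitlin flow, the motion of its best low-rank approximation and the error estimates all follow from \eqref{eq:frame}. Their proofs use only that $P$ is a bounded linear map of $\fru(N)$ into itself, so they carry over to other isospectral flows $\dot W=[W,P(W)]$, with the norm of $P$ in place of $\frac12$. For the Zeitlin model, the rate $\kappa$ is of order $N\rho(W_0)$. By Remark~\ref{rem:sharp}, a bound of the form \eqref{eq:explicit} with a rate depending only on $\rho(W_0)$ cannot hold for all $N$ and $r$.

\end{document}
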